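\documentclass[aps,preprint]{revtex4-2}

\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newcommand{\Ex}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}

\begin{document}

\title{Random limit orbits in fast-slow systems with self-induced stochastic resonance}
\author{Claude}
\date{Autonomous unpublished manuscript}


\begin{abstract}
Weak noise can generate regular motion in systems with multiple timescales. In self-induced stochastic resonance (SISR), noise of strength proportional to $1/\ln(1/\varepsilon)$ acts on the fast variable, and the known theory yields oscillations that become deterministic as the timescale ratio $\varepsilon$ vanishes. In this paper, we prove that this determinism fails for an open set of systems and initial conditions once there are two or more slow variables. We consider a scalar bistable fast variable and slow variables without noise of their own. The averaged slow motion is assumed to pass transversally, from the strong-noise side, through a point where the SISR orbit is born with zero amplitude. The slow path is then asymptotically a random member of a one-parameter family of oscillating trajectories. Its phase has a continuous law that is generated by a simple random recursion and depends on only two numbers $p$ and $q$, apart from a rotation that is asymptotically linear in $\ln\ln(1/\varepsilon)$. For fixed $q$ and large $p$, this law is shown to be nonuniform, so the slow path has no limit even in distribution. The results apply to the original and piecewise linear FitzHugh-Nagumo systems when the noise is lowered through its critical strength at a rate below an explicit threshold.
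\end{abstract}

\maketitle

\section{\label{sec:1}Introduction}

Random forcing can create order in nonlinear systems, stochastic resonance \cite{Gammaitoni1998} and coherence resonance \cite{Pikovsky1997} being the best-known examples. A particularly strong effect occurs when weak noise acts on the fast part of a fast-slow system. Freidlin \cite{Freidlin2001} showed by large deviation theory that such noise can introduce new equilibria and oscillations into the slow motion. Muratov {\it et al.} \cite{Muratov2005,DeVille2005} identified the mechanism in excitable systems and called it self-induced stochastic resonance (SISR). The state leaves a stable branch when its escape time becomes comparable to the slow timescale. If the noise strength $\sigma$ and the timescale ratio $\varepsilon$ vanish with $\sigma\ln(1/\varepsilon)$ tending to a constant, the transition positions become sharp and the oscillation becomes deterministic. DeVille and Vanden-Eijnden \cite{DeVille2007} found a similar deterministic limit for multiscale Markov chains. For stronger noise, which equilibrates the fast variable, Athreya {\it et al.} \cite{Athreya2021} characterized the limit points of a multidimensional slow motion as solutions of an averaged, possibly discontinuous, differential equation.

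A deterministic limit allows a noisy system to be treated as an oscillator with a definite orbit and phase. Zhu and Nakao \cite{Zhu2021} proposed a distance matching condition that predicts this stochastic periodic orbit for the FitzHugh-Nagumo (FHN) system at finite $\varepsilon$. Zhu {\it et al.} \cite{Zhu2022} built a phase reduction on it and suggested an extension to higher-dimensional slow dynamics, provided that the oscillation remains coherent. It was also observed in Ref.~\cite{Zhu2021} that the two transition positions meet at a critical noise strength, where the orbit collapses and its period tends to zero. With one slow variable, the collapse requires a tuned parameter. However, a second slow variable can carry the system through the collapse without any tuning. This raises the question of whether SISR still has a deterministic limit.

In this study, we show that it does not. For a scalar bistable fast variable and any number $d\geq2$ of slow variables, we determine the asymptotic law of the slow path when an oscillation emerges transversally from the collapse [conditions (H1)--(H3) below]. The first oscillations have size $\sigma$, and each cycle multiplies the size by a factor $\rho>1$. The randomness of the first transitions is thereby amplified to order one. We prove that the resulting phase has a universal law, rotated by $\log_\rho\sigma$. Consequently, no deterministic orbit approximates the motion, even if the orbit is allowed to depend on $\varepsilon$. For an open set of these systems, the slow path does not converge in distribution either.

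Related effects are known in other settings. Small noise can select a random solution of a differential equation without uniqueness \cite{Bafico1982}. Closest to our picture are the phase randomization at two-fold singularities of piecewise-smooth systems, studied by Simpson and Jeffrey \cite{Simpson2016} through local analysis and simulations, and the random, infinitely oscillating fluid limit proved by Frolkova {\it et al.} \cite{Frolkova2014} for an overloaded polling model. A log-periodic dependence on the noise also occurs in the escape through an unstable cycle \cite{Berglund2016}. In our problem the vector field may be smooth and the switching surfaces are created by the noise itself. To our knowledge, neither the random limit of SISR nor the law that governs it has been obtained before.

The paper is organized as follows. Section~\ref{sec:2} introduces the system and the trajectories that leave the collapse. In Sec.~\ref{sec:3}, the law of the phase is defined and the limit theorem is proved. Section~\ref{sec:4} applies it to the FHN systems, and Sec.~\ref{sec:5} discusses the results. The supporting estimates are proved in the appendices.

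\section{\label{sec:2}Bistable fast-slow system}

In the slow time $t$, we consider
\begin{equation}
\begin{split}
dx&=\varepsilon^{-1}f(x,y)\,dt+\sqrt{\sigma D(y)/\varepsilon}\,dw,\\
dy&=g(x,y)\,dt,
\end{split}
\label{eq:sys}
\end{equation}
where $x\in\R$, $y$ lies in an open set $\mathcal O\subset\R^d$ with $d\geq2$, and $w$ is a standard Brownian motion. We fix $\beta>0$ and let $\sigma\to0$ with
\begin{equation}
\varepsilon=\sigma e^{-\beta/\sigma},
\label{eq:scale}
\end{equation}
so that $\sigma\ln(1/\varepsilon)\to\beta$. The letters $c$ and $C$ denote positive constants independent of $\sigma$. Our first assumption is bistability.

\medskip\noindent
(H1) The functions $g$ and $D>0$ are smooth, $f$ is locally Lipschitz, and $\nabla_yf$ is continuous. For $y\in\mathcal O$, the function $f(\cdot,y)$ has exactly three zeros $x_l(y)<x_{\rm m}(y)<x_r(y)$. They are simple, and $f$ is smooth near them. For large $|x|$, $xf(x,y)\leq-cx^2$, locally uniformly in $y$.
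\medskip

Let $U=-\int f\,dx$ be the potential of the fast subsystem. For the stable branches $i=l,r$, we define
\begin{equation}
\Delta W_i=\frac{2[U(x_{\rm m},y)-U(x_i,y)]}{D(y)},\qquad h_i=\beta-\Delta W_i,\qquad g_i(y)=g(x_i(y),y).
\end{equation}
The Kramers rate \cite{Kramers1940} of leaving branch $i$ is $\sigma^{-1}\alpha_ie^{h_i/\sigma}$, where $\alpha_i=|\partial_xf(x_i,y)\,\partial_xf(x_{\rm m},y)|^{1/2}/2\pi$. Thus, $h_i=0$ is the timescale matching condition. It suggests two kinds of deterministic motion.

Where $h_l$ and $h_r$ are negative, both branches can hold the state. A {\it switching trajectory} follows $g_i$ until $h_i$ first vanishes and then continues on the other branch. We call it {\it regular} if its transition times are locally finite and, at each transition from branch $i$, we have $\nabla h_i\cdot g_i>0$ while the other function $h_j$ is negative. The usual stochastic periodic orbit is of this kind.

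Where $\max(h_l,h_r)>0$, the state occupies the deeper well. Put $b=h_l-h_r$. The {\it averaged path} follows $g_r$ where $b>0$ and $g_l$ where $b<0$. On an attracting part of the surface $b=0$, it slides with the Filippov field \cite{Filippov1988}
\begin{equation}
g_{\rm s}=g_i-(\nabla b\cdot g_i)\,\hat g,\qquad \hat g=\frac{g_l-g_r}{\nabla b\cdot(g_l-g_r)},
\label{eq:slide}
\end{equation}
which is the same for $i=l$ and $i=r$. The sliding ends on the {\it collapse set} $h_l=h_r=0$, where the two transition positions coincide. We assume that this set is reached and that an oscillation emerges from it.

\medskip\noindent
(H2) The averaged path $Y$ starting from $y_0$ stays in $\mathcal O$, reaches $b=0$ at a time $t_0\geq0$, and slides on $[t_0,t_c]$, $t_c>t_0$, with $\nabla b\cdot g_l>0>\nabla b\cdot g_r$. It satisfies $\max(h_l,h_r)>0$ for $t<t_c$, and $h_l=h_r=0$ at $y_c=Y(t_c)$.

\medskip\noindent
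(H3) The numbers $c_{ij}=\nabla h_i(y_c)\cdot g_j(y_c)$ satisfy $c_{ll},c_{rr}>0$ and
\begin{equation}
p=-\frac{c_{rl}}{c_{ll}}>0,\qquad q=-\frac{c_{lr}}{c_{rr}}>0,\qquad \rho=pq>1 .
\end{equation}

The condition $\rho>1$ expresses transversal arrival. Indeed, define positive weights by $\kappa_l+\kappa_r=1$ and $\kappa_l(c_{ll}-c_{lr})=\kappa_r(c_{rr}-c_{rl})$, and put $\bar h=\kappa_lh_l+\kappa_rh_r$. At $y_c$,
\begin{equation}
\nabla\bar h\cdot g_l=\nabla\bar h\cdot g_r=-c_*,\qquad c_*=\frac{c_{ll}c_{rr}(\rho-1)}{c_{ll}+c_{rr}-c_{lr}-c_{rl}}>0 .
\label{eq:clock}
\end{equation}
Hence the common value of $h_l$ and $h_r$ along $Y$ crosses zero with slope $-c_*$. In particular, (H2) and (H3) persist under small smooth changes of $f$, $g$, $D$, $\beta$ and $y_0$.

To describe the motion after $t_c$, we complete $(h_l,h_r)$ to coordinates $(h_l,h_r,z)$ on the space of $(y,t)$ near $(y_c,t_c)$. This is possible because $\det(c_{ij})\neq0$. An entrance into the left branch is a point $(-s,0,z)$. Following $g_l$ to $h_l=0$ and then $g_r$ to $h_r=0$ gives the next entrance. By the implicit function theorem, this return map is smooth, and it fixes the points with $s=0$. It therefore has the form
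\begin{equation}
P(s,z)=\big(sP_1(s,z),\;z+sP_2(s,z)\big),\qquad P_1(0,z_c)=\rho,
\label{eq:return}
\end{equation}
where $z_c$ corresponds to $(y_c,t_c)$. The next two statements are proved in Appendix~\ref{sec:A}.

\begin{lemma}\label{lem:shadow}
There are $\eta_0>0$ and a continuous map $\Pi(\theta)=(\theta+O(\theta^2),z_c+O(\theta))$ on $(0,\eta_0]$, with $P(\Pi(\theta/\rho))=\Pi(\theta)$, such that the following holds. Let $s_0>0$, and let a sequence satisfy
\begin{equation}
|(s_{n+1},z_{n+1})-P(s_n,z_n)|\leq e_ns_n
\label{eq:pseudo}
\end{equation}
as long as it stays in a fixed small neighborhood of $(0,z_c)$. Suppose that $\rho^Ns_0\leq\eta_0$ and
\[
\Delta=(N+1)(s_0+|z_0-z_c|)+\sum_{n<N}e_n\leq\eta_0 .
\]
Then the sequence stays there up to step $N$, and $|(s_N,z_N)-\Pi(\rho^Ns_0)|\leq C\Delta$.
\end{lemma}

\begin{proposition}\label{prop:family}
Assume (H1)--(H3). For some $T>t_c$ and every $\phi\in\R/\Z$, there is exactly one regular switching trajectory $Y^\phi$ on $(t_c,T]$ with the following behavior as $t\downarrow t_c$: it tends to $y_c$, it makes infinitely many transitions, and its values $s=-h_l$ at the entrances into the left branch satisfy $\log_\rho s\to\phi$ modulo one. Its entrances near $y_c$ are the points $\Pi(\theta)$ with $\log_\rho\theta\equiv\phi$. The map $\phi\mapsto Y^\phi$ is injective and continuous in the uniform norm.
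\end{proposition}

We call $\phi$ the phase and set $Y^\phi=Y$ on $[0,t_c]$. A time $T>t_c$ is {\it admissible} if every $Y^\phi$ continues up to $T$ as a regular switching trajectory in $\mathcal O$. All the paths $Y^\phi$ obey the matching condition and have the same past, so this condition cannot choose among them.

\section{\label{sec:3}Random limit orbit of the fast-slow system}

The choice is made within a distance of order $\sigma$ from the collapse set. There we use the variables $u_i=h_i/\sigma+\ln\alpha_i(y_c)$ and measure time in units of $\sigma$. Freezing the coefficients at $y_c$ gives the following {\it inner process}: on branch $j$, the vector $u=(u_l,u_r)$ moves with velocity $(c_{lj},c_{rj})$, and the branch is left at rate $e^{u_j}$.

This process reduces to a recursion. Since $pq\neq1$, we can define $A,B>0$ by
\begin{equation}
e^{u_l}/c_{ll}=A/B^q,\qquad e^{u_r}/c_{rr}=B/A^p .
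\label{eq:AB}
\end{equation}
On the left branch, $B$ is constant and $A/B^q$ increases by the integrated rate, which at the transition is a standard exponential variable. On the right branch, the roles are exchanged. The values at the successive entrances into the left branch therefore satisfy
\begin{equation}
A_{n+1}=A_n+E_nB_n^{\,q},\qquad B_{n+1}=B_n+E_n'A_{n+1}^{\,p},
\label{eq:rec}
\end{equation}
where the $E_n$ and $E_n'$ are independent standard exponential variables.

\begin{theorem}\label{thm:law}
Let $p,q>0$ and $\rho=pq>1$.

(a) For any $A_0,B_0>0$, the limit $\Theta=\lim_n\rho^{-n}\ln(B_n^q/A_n)$ exists in $(0,\infty)$ almost surely.

(b) Fix $M$, and start the inner process on either branch with $|u_l-u_r|\leq M$ and $\kappa_lu_l+\kappa_ru_r=K$. As $K\to\infty$, the law of $\log_\rho\Theta$ modulo one converges in total variation, uniformly in the starting state. The limit $\nu_{p,q}$ depends only on $p$ and $q$ and has an almost everywhere positive density.

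(c) For every compact $Q\subset(0,\infty)$ there is $p_0$ such that $\nu_{p,q}$ is not uniform when $q\in Q$ and $p\geq p_0$.
\end{theorem}

The proof is given in Appendices~\ref{sec:C} and \ref{sec:D}. In terms of Eq.~(\ref{eq:rec}) alone, $\nu_{p,q}$ is obtained by taking $A_0=\delta^{1+q}$ and $B_0=\delta^{1+p}$ and letting $\delta\to0$.

We can now state the main result. The process is stopped if $y$ leaves a fixed compact neighborhood $\mathcal K\subset\mathcal O$ of the paths $Y^\phi$. The theorem shows that this has vanishing probability.

\begin{theorem}\label{thm:main}
Assume (H1)--(H3) and Eq.~(\ref{eq:scale}), and let $T$ be admissible. Let the initial condition be nonrandom, with $x(0)$ bounded and $y(0)=y_0+O(\sigma^{1/3})$. Then, for every bounded continuous function $F$ on $C([0,T];\R^d)$,
\begin{equation}
\lim_{\sigma\to0}\left[\Ex F(y)-\int_{\R/\Z}F\big(Y^{\phi+\log_\rho\sigma}\big)\,\nu_{p,q}(d\phi)\right]=0 .
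\label{eq:main}
\end{equation}
\end{theorem}

Since $\log_\rho\sigma=\log_\rho\beta-\log_\rho\ln(1/\varepsilon)+o(1)$, the law of the path is asymptotically periodic in $\ln\ln(1/\varepsilon)$ with period $\ln\rho$. The Kramers prefactors do not enter it.

The exact scaling $\sigma\ln(1/\varepsilon)=\beta$ gives the same result. To see this, define $\sigma'$ from $\varepsilon$ by Eq.~(\ref{eq:scale}). Then $\sigma/\sigma'=1+O(\sigma\ln(1/\sigma))$, and this ratio can be included in $D$ as an additional constant slow variable.

\begin{corollary}\label{cor:nodet}
Under the assumptions of Theorem~\ref{thm:main},
\begin{equation}
\lim_{\delta\to0}\,\limsup_{\sigma\to0}\,\sup_\Gamma\,\Prob\Big(\sup_{t\leq T}|y(t)-\Gamma(t)|\leq\delta\Big)=0,
\label{eq:nodet}
\end{equation}
where $\Gamma$ ranges over all deterministic continuous paths. Moreover, $y$ converges in distribution as $\sigma\to0$ if and only if $\nu_{p,q}$ is uniform.
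\end{corollary}

\begin{proof}
The limit points of the law of $y$ are the images of all rotations of $\nu_{p,q}$ under $\phi\mapsto Y^\phi$. This map has a uniformly continuous inverse. A small ball of paths therefore corresponds to a short arc of phases, which has small measure under every rotation. This proves Eq.~(\ref{eq:nodet}). The limit points coincide exactly when $\nu_{p,q}$ is rotation invariant.
\end{proof}

The rest of this section proves Theorem~\ref{thm:main}. We first attach a branch $i_t$ to the diffusion. Initially it is $l$ if $x(0)\leq x_{\rm m}(y(0))$ and $r$ otherwise. It changes whenever $x$ hits the other stable branch. Such a change is a {\it transition}, and the interval between two transitions is a {\it sojourn}. A time is {\it good} if $|x-x_{i_t}(y)|\leq\sigma^{1/3}$ and {\it bad} otherwise.

Let $\zeta$ be the first moment at which $t=T$, or $y$ leaves $\mathcal K$, or $|x|$ reaches a large constant $R$, or the total bad time reaches $\sigma^{10}$. For $t'\leq t''\leq\zeta$, we then have
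\begin{equation}
\int_{t'}^{t''}|\dot y-g_{i_t}(y)|\,dt\leq C\sigma^{1/3}(t''-t')+C\sigma^{10}.
\label{eq:track}
\end{equation}
The following two lemmas are proved in Appendix~\ref{sec:B}.

\begin{lemma}\label{lem:good}
If $R$ is large, the last two causes of stopping have probability $o(1)$.
\end{lemma}

\begin{lemma}\label{lem:rate}
There are functions $\lambda_i(y)=\sigma^{-1}\alpha_ie^{h_i/\sigma}[1+o(1)]$, uniformly on $\mathcal K$, such that the following hold conditionally on the past at any stopping time $\tau\leq\zeta$.

(a) Let $\tau'\in[\tau,\zeta]$ be a stopping time with $\tau'-\tau\leq C\sigma$. The expected time spent on the left branch during $[\tau,\tau']$ is at most $C'\sigma(e^{-h_l/\sigma}+e^{-b/\sigma})$, evaluated at $y(\tau)$. For the right branch, $h_l$ and $b$ are replaced by $h_r$ and $-b$.

(b) Let $\tau$ be good, and let $\mathcal E=\int\lambda_i(y)\,dt$ over the rest of the current sojourn, cut off at $\zeta$. For $v>0$, $\Prob(\mathcal E\geq v)\leq2/v$. The probability that the sojourn ends in a transition with $\mathcal E\leq v$ is at most $v+C\sigma^9$.

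(c) Suppose in addition that, with probability tending to one, the transition occurs before $\zeta$ and before $\lambda_i$ reaches $\sigma^{-2}$. Then $\mathcal E$ is asymptotically standard exponential and independent of the past.
\end{lemma}

All estimates below are made up to $\zeta$. They keep $y$ in the interior of $\mathcal K$, so by Lemma~\ref{lem:good} stopping before $T$ has vanishing probability. We next show that the diffusion arrives at the collapse on the scale $\sigma$. Here $Y$ is continued slightly past $t_c$ by sliding.

\begin{lemma}\label{lem:arrival}
Fix an integer $K\geq0$. There is a stopping time $\tau_K$ such that, with probability tending to one, $\tau_K$ is good and
\[
|\tau_K-t_c|+\sup_{t\leq\tau_K}|y-Y|\leq C\sigma^{1/3},\qquad \bar h(y(\tau_K))=K\sigma+O(\sigma^{10}).
\]
Moreover, $\limsup_{\sigma\to0}\Prob(|b(y(\tau_K))|>M\sigma)\leq Ce^{-M}$, with $C$ independent of $K$ and $M$.
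\end{lemma}

\begin{proof}
Let $\tau$ be the first time at which $\max(h_l,h_r)\leq\sigma^{2/5}$. Divide $[0,T]$ into windows of length $\sigma$, and consider those that start before $\tau$ with $|b|\geq\sigma^{1/2}$. By Lemma~\ref{lem:rate}(a), the expected total time spent in these windows on the branch with the larger $h_i$ is at most $C\exp(-\sigma^{-1/2})$. We may therefore assume that this time is less than $\sigma^{10}$.

By Eq.~(\ref{eq:track}), $y=Y+O(\sigma^{1/3})$ until $|b|\leq2\sigma^{1/2}$, which happens at time $t_0+O(\sigma^{1/3})$. Afterwards, as long as $y$ is near $Y$ and $t\leq\tau$, the signs in (H2) prevent $|b|$ from rising from $2\sigma^{1/2}$ to $3\sigma^{1/2}$. Equation~(\ref{eq:slide}) then gives, at good times,
\[
\frac{d}{dt}(y-b\hat g)=\dot y-(\nabla b\cdot\dot y)\hat g-b\,(\dot y\cdot\nabla)\hat g=g_{\rm s}(y)+O(\sigma^{1/3}).
\]
Gronwall's inequality yields $y=Y+O(\sigma^{1/3})$ up to $\tau$. By transversality, $\tau=t_c+O(\sigma^{1/3})$.

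We now apply a drift argument in the manner of Ref.~\cite{Hajek1982}. After $\tau$, the function $\bar h$ decreases with speed $c_*+o(1)$, up to an error $O(\sigma^{10})$. Let $\tau^k$ be the first time after $\tau$ at which $\bar h\leq k\sigma$. Here $k$ decreases from $k_0=\lfloor\bar h(y(\tau))/\sigma\rfloor\sim\sigma^{-3/5}$ to $K$. Each step lasts $\sigma[1/c_*+o(1)]$. Put $V_k=e^{|b|/\sigma}$ at $\tau^k$, and $V_k=0$ if $\zeta$ comes first. The change of $b/\sigma$ in one step is bounded.

Suppose that $b\geq M_0\sigma$ at $\tau^k$, with $M_0$ large. Then $h_l=\bar h+\kappa_rb\geq\kappa_rM_0\sigma$. Let $\sigma X$ be the time spent on the left branch in the next step. The variable $X$ is bounded, $\Ex X\leq Ce^{-\kappa_rM_0}$ by Lemma~\ref{lem:rate}(a), and $V_{k-1}\leq V_ke^{-c+CX}$. The case $b\leq-M_0\sigma$ is symmetric. Fixing $M_0$ large enough, we obtain in all cases
\[
\Ex[V_{k-1}\mid\text{past at }\tau^k]\leq(1-c')V_k+C .
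\]
Since $V_{k_0}\leq\exp(C\sigma^{-1/2})$ and $k_0\gg\sigma^{-1/2}$, it follows that $\limsup_\sigma\Ex V_K\leq C$ on the event considered, uniformly in $K$. Finally, let $\tau_K$ be the first good time from $\tau^K$ on. It is at most $\sigma^{10}$ later, and $\tau_K-\tau=O(\sigma^{2/5})$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
It suffices to prove Eq.~(\ref{eq:main}) along a subsequence of any sequence $\sigma\to0$. By Lemma~\ref{lem:arrival} and a diagonal argument, we may assume that $\log_\rho\sigma\to\phi_0$ modulo one and that $(u,i)$ at $\tau_K$ converges in law for every $K$. Fix $K$. Let $\Theta_K$ be the variable $\Theta$ for the inner process with this limiting initial law. Let $(s_n,z_n)$ be the values of $(-h_l,z)$ at the $n$th entrance of the diffusion into the left branch after $\tau_K$.

{\it The first transitions.} Suppose that $u$ is tight at the beginning of a sojourn on branch $j$. By Eq.~(\ref{eq:track}), it moves in the time $t/\sigma$ with asymptotic velocity $(c_{lj},c_{rj})$. Since $c_{jj}>0$ and $\mathcal E$ is tight by Lemma~\ref{lem:rate}(b), the sojourn ends after a time of order $\sigma$ with $u$ still tight. Thus Lemma~\ref{lem:rate}(c) applies. The endpoint of a sojourn of the inner process is a continuous function of its starting point and its integrated rate. By induction, the values of $u$ at any fixed number of transitions converge in law to those of the inner process. By Eq.~(\ref{eq:AB}), the limit of $s_n/\sigma$ differs from $\ln(B_n^q/A_n)$ by a constant. Hence, as $\sigma\to0$ and then $n_0\to\infty$,
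\begin{equation}
\log_\rho s_{n_0}\Longrightarrow\phi_0+\log_\rho\Theta_K\pmod 1 .
\label{eq:phase}
\end{equation}

In the same double limit, the following events have probability tending to one. First, $\rho^{n_0/2}\leq s_{n_0}/\sigma\leq\rho^{2n_0}$ and $|z_{n_0}-z_c|\leq C\sigma^{1/3}$. Second, $|h_r|\leq\sigma\ln n_0$ at this entrance, because $B_n/A_n^p=E_{n-1}'[1+o(1)]$ by Appendix~\ref{sec:C}. Third, for $n_0\leq n\leq1/\sigma$, both sojourns following the $n$th entrance have $\mathcal E\leq n^2$, and neither ends in a transition with $\mathcal E\leq n^{-2}$. By Lemma~\ref{lem:rate}(b), the third event fails with probability at most $C/n_0+C\sigma^8$. We work on these three events.

{\it The amplification.} Consider one of these sojourns near $y_c$, on branch $i$, starting with $h_i\leq-\sigma$. Up to an error $O(\sigma^{10})$, the function $h_i$ increases with speed between $c$ and $C$. At its end, therefore, $\mathcal E\leq Ce^{h_i/\sigma}$, and also $\mathcal E\geq ce^{h_i/\sigma}$ if $h_i\geq0$. It follows that the sojourn ends with $|h_i|\leq C\sigma\ln n$.

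We compare the two sojourns of a cycle with the flows of $g_l$ and $g_r$, using Eq.~(\ref{eq:track}) and transversality. The left sojourn lasts $O(s_n)$ and ends within $C(\sigma\ln n+\sigma^{1/3}s_n)$ of the exact transition point, where $h_r\leq-cs_n$. The same estimate then applies to the right sojourn. This gives Eq.~(\ref{eq:pseudo}) with
\[
e_n=C\big(\sigma^{1/3}+\sigma\ln n/s_n\big).
\]
For large $n_0$ and small $\sigma$, induction gives $s_{n+1}\geq\rho_0s_n$ with a fixed $\rho_0>1$, as long as the sequence stays near $(0,z_c)$.

Fix a small $\eta>0$, and let $N$ be the largest integer with $\rho^Ns_{n_0}\leq\eta$. Then $N\leq C\ln(1/\sigma)$, and Lemma~\ref{lem:shadow}, started at $n_0$, applies with
\[
\Delta\leq C\sigma^{1/3}\ln(1/\sigma)+C\rho^{-n_0/2}\ln n_0 .
\]
Thus, in the double limit, entrance number $n_0+N$ approaches in position and time the entrance $\Pi(\rho^Ns_{n_0})$ of $Y^\phi$, where $\phi=\log_\rho s_{n_0}$. Between $\tau_K$ and this entrance, both paths remain within $C\eta$ of $y_c$.

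{\it The remaining transitions.} From this entrance to $T$, the path $Y^\phi$ makes a bounded number of transitions, all transversal. On the third event, for any fixed $\delta>0$ and small $\sigma$, a sojourn cannot end while $h_i$ has stayed below $-\delta$, and it cannot continue while $h_i$ rises from $0$ to $\delta$. Equation~(\ref{eq:track}) and induction over these transitions show that $y$ follows $Y^\phi$ up to $T$ with vanishing error. The estimate is uniform in $\phi$ by compactness.

Since $\eta$ is arbitrary, $\sup_{t\leq T}|y-Y^{\log_\rho s_{n_0}}|\to0$ in probability in the double limit. By Eq.~(\ref{eq:phase}), $y$ converges in law to $Y^{\phi_0+\log_\rho\Theta_K}$. This holds for every $K$. As $K\to\infty$, the uniform tail bound in Lemma~\ref{lem:arrival} and Theorem~\ref{thm:law}(b) show that the law of $\log_\rho\Theta_K$ tends to $\nu_{p,q}$.
\end{proof}

\section{\label{sec:4}Random limit orbit of FitzHugh-Nagumo systems}

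We now lower the noise through the collapse in the two models of Ref.~\cite{Zhu2021}:
\begin{equation}
\begin{split}
dx&=\varepsilon^{-1}[f_0(x)-y_1]\,dt+\sqrt{\sigma D(t)/\varepsilon}\,dw,\\
dy_1&=(x+a)\,dt .
\end{split}
\label{eq:fhn}
\end{equation}
The second slow variable is $y_2=t$. For the original FHN system, $f_0=x-x^3/3$ and $\mathcal O=\{|y_1|<2/3\}$. For the piecewise linear system, $f_0$ is odd, equals $5x$ on $[0,1]$ and $15-10x$ for $x>1$, and $\mathcal O=\{|y_1|<5\}$.

Let $\pm x_*$ be the outer zeros of $f_0$. We take $\beta$ to be twice the potential barrier at $y_1=0$, so that the collapse occurs at $D=1$. Thus, $(x_*,\beta)$ equals $(\sqrt3,3/2)$ and $(3/2,15/2)$ in the two models. Put $\gamma_\pm=2x_*(x_*\pm a)/\beta$, which equals $4\pm4a/\sqrt3$ and $(3\pm2a)/5$, respectively.

\begin{corollary}\label{cor:fhn}
Let $0<a<x_*$. Let $D$ be smooth and positive, with $D>1$ on $[0,t_c)$, $D(t_c)=1$ and $D'(t_c)=-\gamma$, where $0<\gamma<\gamma_-$. For every initial condition in $\R\times\mathcal O$ with $|y_1(0)|<(x_*-a)t_c$, Theorem~\ref{thm:main} applies with
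\begin{equation}
p=\frac{\gamma_-+\gamma}{\gamma_--\gamma},\qquad q=\frac{\gamma_++\gamma}{\gamma_+-\gamma}.
\label{eq:pq}
\end{equation}
The asymptotic law after $t_c$ does not depend on the initial condition. If $\gamma$ is sufficiently close to $\gamma_-$, the slow path has no limit in distribution.
\end{corollary}

\begin{proof}
Condition (H1) is clear. The potential barriers satisfy $d\Delta U_i/dy_1=x_{\rm m}-x_i$. Hence $b$ has the sign of $-y_1$, and the smaller barrier is at most $\beta/2$. This gives $\max(h_l,h_r)>0$ while $D>1$. The averaged path moves toward $y_1=0$ with speed at least $x_*-a$ and then stays there, so (H2) holds. At $y_c=(0,t_c)$,
\[
\nabla h_{l,r}=(\mp2x_*,-\beta\gamma),\qquad g_{l,r}=(a\mp x_*,1).
\]
This gives (H3) and Eq.~(\ref{eq:pq}). As $\gamma\uparrow\gamma_-$, we have $p\to\infty$ and $q\to x_*/a$. Theorem~\ref{thm:law}(c) and Corollary~\ref{cor:nodet} give the last claim.
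\end{proof}

The range of $a$ includes both the oscillatory and the excitable regimes. The noise also need not vary. For $D=1$, $f=y_2x-x^3/3-y_1$ and $\dot y_2=\gamma/2$, which describes a slowly closing shunt conductance, the collapse at $(0,1)$ has the same numbers $c_{ij}$ as in the original FHN system above.

The random phase persists after the noise has settled. Suppose that $D$ is nonincreasing after $t_c$ and eventually equals a constant $D_\infty$. Let $\mp y_\infty$ be the transition positions for $D_\infty$, and assume $x_l(-y_\infty)<-a$, so that the usual stochastic periodic orbit exists. The paths $Y^\phi$ remain in $\{h_l,h_r\leq0\}$, where $|y_1|\leq y_\infty$. At a transition from branch $i$,
\[
D\,\nabla h_i\cdot g_i=2|x_{\rm m}-x_i|\,|x_i+a|+\beta D'.
\]
This is positive if $|D'|$ stays below a constant depending on $a$ and $D_\infty$. On each branch, the function $h_j$ of the other branch strictly decreases. Hence every $T>t_c$ is admissible, and the state of $Y^\phi$ determines its past.

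At any late time, the map from $\phi$ to the position on the periodic orbit is therefore a continuous injection between circles, and so a homeomorphism. In every subsequential limit, the system runs along the familiar orbit with a phase whose law has no atoms and has the whole orbit as its support.

\section{\label{sec:5}Conclusions and discussions}

We have determined the small-noise behavior of a bistable fast-slow system whose SISR oscillation emerges from the collapse. Under (H1)--(H3), the slow motion is asymptotically deterministic up to the collapse and random afterwards. The matching condition still gives the surfaces on which the transitions occur, but it does not give their times. The missing information is a single phase, whose law is generated by Eq.~(\ref{eq:rec}). Since the assumptions are open, a general theory of SISR with several slow variables must allow random limits. By Theorem~\ref{thm:law}(c), it must also allow the limit to depend on the subsequence.

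The result also has a consequence for phase control. In the setting of Sec.~\ref{sec:4}, a sufficiently long interval of noise above the critical strength erases the initial state and assigns a new random phase. Uncoupled oscillators with independent noises are thus desynchronized in a finite slow time, even though the noise strength tends to zero, and the stimulus needs no precise timing. A link between the collapse and the large-noise asynchrony of Ref.~\cite{Touboul2020} was suggested in Ref.~\cite{Zhu2021}. Our theorem gives a mechanism for uncoupled units, but it does not treat coupled networks.

Several questions remain open. Nonuniformity of $\nu_{p,q}$ has been proved only for large $p$, whereas the randomness of the limit holds whenever $pq>1$. We have not treated other sign patterns of $c_{ij}$ or noise on the slow variables. Finally, the scalar nature of the fast variable is used only in Lemmas~\ref{lem:good} and \ref{lem:rate}, so corresponding estimates would extend the theorem to fast subsystems of higher dimension.

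\appendix

\section{\label{sec:A}Trajectories leaving the collapse set}

\begin{proof}[Proof of Lemma~\ref{lem:shadow}]
The construction is a form of Koenigs linearization. While the sequence is near $(0,z_c)$, Eqs.~(\ref{eq:return}) and (\ref{eq:pseudo}) give $s_{n+1}\geq\rho_0s_n$ for some $\rho_0>1$. Summing the increments of $z_n$ and $\ln s_n$, we obtain
\begin{equation}
|z_n-z_0|\leq Cs_n,\qquad \left|\ln\frac{s_n}{\rho^ns_0}\right|\leq C(s_n+\Delta).
\label{eq:apriori}
\end{equation}
For small $\eta_0$, these bounds keep the sequence in the neighborhood up to step $N$.

Let $(\tilde s_n,\tilde z_n)$ be an exact orbit in the same neighborhood. Put $\ell_n=|\ln(s_n/\tilde s_n)|$, $\delta_n=|z_n-\tilde z_n|$ and $\bar s_n=\max(s_n,\tilde s_n)\leq C\rho_0^{n-N}$. Since $|s_n-\tilde s_n|\leq\bar s_n\ell_n$,
\[
\ell_{n+1}\leq\ell_n+C(\bar s_n\ell_n+\delta_n+e_n),\qquad
\delta_{n+1}\leq\delta_n+C\bar s_n(\ell_n+\delta_n+e_n).
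\]
Thus $H_n=\ell_n+C(N-n+1)\delta_n$ satisfies $H_{n+1}\leq[1+C'(N-n+1)\bar s_n]H_n+C'e_n$. The sum of $(N-n+1)\bar s_n$ is bounded independently of $N$. Hence
\begin{equation}
\ell_N+\delta_N\leq C\Big[\ell_0+(N+1)\delta_0+\sum_{n<N}e_n\Big].
\label{eq:compare}
\end{equation}

By Eq.~(\ref{eq:compare}), consecutive terms of the sequence $P^k(\rho^{-k}\theta,z_c)$ differ by $O(k\rho^{-k})$, uniformly in $\theta\leq\eta_0$. We define $\Pi(\theta)$ as its limit. This map is continuous and satisfies $P(\Pi(\theta/\rho))=\Pi(\theta)$, and its expansion follows from Eq.~(\ref{eq:apriori}). Applying Eq.~(\ref{eq:compare}) with the exact orbit $\Pi(\rho^ns_0)$ completes the proof.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:family}]
Join the points $\Pi(\theta)$ with $\log_\rho\theta\equiv\phi$ by arcs of $g_l$ and $g_r$. The resulting trajectory is regular by (H3), has the required behavior at $t_c$, and depends continuously on $\phi$.

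For any other such trajectory, index the entrances by $n\to-\infty$. Then $s_{n+1}/s_n\to\rho$, so $\rho^{-n}s_n\to\theta$ for some $\theta$ with $\log_\rho\theta\equiv\phi$. Also, $|z_n-z_c|\leq Cs_n$. Lemma~\ref{lem:shadow}, with its starting index sent to $-\infty$, gives $(s_n,z_n)=\Pi(\rho^n\theta)$. This proves uniqueness. Since $g_l\neq g_r$ near $y_c$, the path determines its transitions and hence $\phi$.
\end{proof}

\section{\label{sec:B}Transitions between the branches}

\begin{proof}[Proof of Lemma~\ref{lem:good}]
Let $\vartheta>0$ be a small constant. By (H1), the drift of $\exp(\vartheta x^2/\sigma)$ is negative for $|x|$ above a fixed constant, and it is at most $e^{C/\sigma}$ elsewhere. The probability of reaching $|x|=R$ is therefore at most $e^{(C'-\vartheta R^2)/\sigma}$, which vanishes for large $R$.

To estimate the bad time, we divide the trajectory into quiet periods and excursions. A quiet period starts when $x$ hits a stable branch $x_i(y)$ and ends when $\xi=x-x_i(y)$ reaches $\pm\sigma^{1/3}$. An excursion lasts until the next hit of a stable branch. All bad times belong to excursions.

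In a quiet period, $\xi f\leq-c\xi^2$. The function $V=\exp(\vartheta\xi^2/\sigma)$ has drift at most
\[
\varepsilon^{-1}V\big(C-c\vartheta\xi^2/\sigma\big)\leq C'/\varepsilon .
\]
Here the motion of $y$ contributes at most $CV/\sigma\leq V/\varepsilon$. Each completed quiet period increases $V$ by $\exp(\vartheta\sigma^{-1/3})-1$. Their expected number is thus at most $C\varepsilon^{-1}\exp(-\vartheta\sigma^{-1/3})$.

An excursion takes place in $[-R,x_l]$, $[x_l,x_r]$ or $[x_r,R]$. On these intervals, respectively, the bounded functions $(x+R)^2$, $(x-x_{\rm m})^2$ and $(x-R)^2$ have drift at least $\sigma D/\varepsilon-C$, by the sign of $f$. The conditional mean duration of an excursion is therefore at most $C\varepsilon/\sigma$. The expected bad time is at most $C\sigma^{-1}[\varepsilon+\exp(-\vartheta\sigma^{-1/3})]=o(\sigma^{10})$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:rate}]
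We treat the left branch, the right one being symmetric. With $W=2U/D$, put
\[
G(x,y)=\frac{2}{\sigma D}\int_{x_l}^x\int_{-R}^{\xi}e^{[W(\xi,y)-W(\xi',y)]/\sigma}\,d\xi'\,d\xi,\qquad T_{\rm e}(y)=G(x_r(y),y).
\]
The function $T_{\rm e}$ is the classical mean first passage time of the frozen fast subsystem. Direct differentiation gives $f\partial_xG+\frac12\sigma D\partial_x^2G=1$. We define $\psi_l=G/T_{\rm e}$ and $\lambda_l=1/(\varepsilon T_{\rm e})$. In the integral for $T_{\rm e}$, the exponent has a unique nondegenerate maximum at $(\xi,\xi')=(x_{\rm m},x_l)$. Laplace's method gives $T_{\rm e}=\alpha_l^{-1}e^{\Delta W_l/\sigma}[1+o(1)]$, and hence the stated form of $\lambda_l$.

The function $\psi_l$ increases from $0$ at $x_l$ to $1$ at $x_r$. For $x\leq x_l$ the integrand is at most one, so $\psi_l\geq-e^{-c/\sigma}$. Differentiation gives $|\nabla_yG|\leq C\sigma^{-1}(|G|+1)$ and
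\[
\partial_xG(x_r,y)\leq C\sigma^{-1}\max\big(1,e^{[W(x_r,y)-W(x_l,y)]/\sigma}\big)\leq CT_{\rm e}/\sigma .
\]
Thus $|\nabla T_{\rm e}|\leq CT_{\rm e}/\sigma$ and $|\nabla_y\psi_l|\leq C/\sigma$ for $-R\leq x\leq x_r$. At good times the integrand of $G$ is at most $\exp(C\sigma^{-1/3})$, so both $|\psi_l|$ and $|\nabla_y\psi_l|$ are at most $e^{-c/\sigma}$.

During a sojourn on branch $i$, It\^o's formula now reads
\begin{equation}
d\psi_i=\lambda_i\,dt+g\cdot\nabla_y\psi_i\,dt+d\mathcal M,\qquad \int_0^\zeta|g\cdot\nabla_y\psi_{i_t}|\,dt\leq C\sigma^9,
\label{eq:ito}
\end{equation}
where $\mathcal M$ is a martingale up to $\zeta$.

(a) The process equal to $\psi_l$ on the left branch and to $1-\psi_r$ on the right branch is bounded and continuous across transitions. By Eq.~(\ref{eq:ito}),
\[
\Ex\int_\tau^{\tau'}\lambda_l1_{\{i_t=l\}}\,dt\leq C+\Ex\int_\tau^{\tau'}\lambda_r\,dt .
\]
On this interval, $\lambda_i$ is comparable to $\sigma^{-1}e^{h_i(y(\tau))/\sigma}$. The claim follows.

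(b) At $\tau$, $\psi_i$ is exponentially small. Since $\psi_i\leq1$, Eq.~(\ref{eq:ito}) gives $\Ex\mathcal E\leq2$, which proves the first bound. For the second, we also stop when $\Lambda_t=\int_\tau^t\lambda_i\,dt'$ reaches $v$. The expected final value of $\psi_i$ is then at most $v+C\sigma^9$. This value equals one after a transition and is at least $-e^{-c/\sigma}$ otherwise.

(c) We also stop when $\lambda_i$ reaches $\sigma^{-2}$, and apply Eq.~(\ref{eq:ito}) to $\psi_ie^{-k\Lambda}$ with $k>0$. The extra term $k\int\psi_i\lambda_ie^{-k\Lambda}dt$ is exponentially small over good times and $O(\sigma^8)$ over bad times. Therefore,
\[
\Ex[e^{-k\mathcal E}\mid\text{past}]=k^{-1}\Ex[1-e^{-k\mathcal E}\mid\text{past}]+o(1)
\]
in $L^1$. The conditional Laplace transform of $\mathcal E$ thus tends to $1/(1+k)$.
\end{proof}

\section{\label{sec:C}Limit law of the phase}

\begin{proof}[Proof of Theorem~\ref{thm:law}(a)]
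Almost surely, $|\ln E_n|+|\ln E_n'|=O(\ln n)$, and the sums of $E_k$ and of $E_k'$ over $n/2\leq k<n$ exceed $n/4$ for large $n$. The sequences $A_n$ and $B_n$ increase. If $A_n\geq cn^m$, then Eq.~(\ref{eq:rec}) gives $B_n\geq c'n^{mp+1}$ and $A_n\geq c''n^{m\rho+q+1}$. Starting from $m=0$, we conclude that $\ln A_n/\ln n\to\infty$.

Next, $A_{n+1}\geq E_n(E'_{n-1})^qA_n^\rho$, so $\ln A_{n+1}\geq\rho\ln A_n-O(\ln n)$. Together these facts give $\liminf\rho^{-n}\ln A_n>0$, and the same follows for $B_n$. Consequently,
\[
\delta_n=\frac{A_n}{E_nB_n^q}\leq\frac{A_n^{1-\rho}}{E_n(E'_{n-1})^q},\qquad
\delta_n'=\frac{B_n}{E_n'A_{n+1}^p}\leq\frac{B_n^{1-\rho}}{E_n'E_n^p}
\]
are summable. The recursion becomes
\begin{equation}
A_{n+1}=E_nB_n^q(1+\delta_n),\qquad B_{n+1}=E_n'A_{n+1}^p(1+\delta_n').
\label{eq:mult}
\end{equation}
Hence $\ln A_{n+1}=\rho\ln A_n+O(\ln n)$, and $\Theta=(\rho-1)\lim\rho^{-n}\ln A_n$ is finite and positive.
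\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:law}(b)]
{\it Density.} Fix $A_0$, $B_0$ and all exponential variables except $E_0$. By induction, $\ln A_n$ and $\ln B_n$ are convex nondecreasing functions of $\ln E_0$. Differentiating Eq.~(\ref{eq:rec}) gives
\[
\frac{\partial\ln A_n}{\partial\ln E_0}\geq\rho^{n-1}\prod_{k\geq0}\frac{1}{(1+\delta_k)(1+\delta_k')},\qquad n\geq1.
\]
The product is positive for every value of $E_0$. Therefore $\Theta$ is a convex, strictly increasing and unbounded function of $\ln E_0$. Its conditional law is equivalent to Lebesgue measure on a half-line. Thus, for any initial law, $\log_\rho\Theta$ modulo one has an almost everywhere positive density.

Choose the time origin of the inner process so that $\kappa_lu_l+\kappa_ru_r=-c_*t$. The process starts at $t=-K/c_*$. It remains to show that its law at $t=0$ converges in total variation, uniformly in the starting state.

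{\it Confinement.} The difference $v=u_l-u_r$ has velocity $\omega_l=c_{ll}-c_{rl}>0$ or $\omega_r=c_{lr}-c_{rr}<0$. With $\ell(t)=e^{c_*t}$, the transition rates are $k_l=e^{\kappa_rv}/\ell$ and $k_r=e^{-\kappa_lv}/\ell$. Put
\[
\chi=\frac{\omega_l-\omega_r}{k_l+k_r},\qquad Z=v+\chi1_{\{i=l\}},\qquad \bar\omega(v)=\frac{\omega_l+e^v\omega_r}{1+e^v}.
\]
For all $v$, we have $\chi\leq C\ell$, $|\dot\chi|\leq C\ell$ and $k_i\chi^2\leq C\ell$. Applying the generator to $Z$ gives
\begin{equation}
dZ=[\bar\omega(v)+O(\ell)]\,dt+d\mathcal M,\qquad d\langle\mathcal M\rangle\leq C\ell\,dt .
\label{eq:Z}
\end{equation}
The function $\bar\omega$ has a negative derivative and a single zero $v_*$.

Fix a sufficiently negative $t_1$. The function $\ell$ is integrable at $-\infty$. By Doob's inequality, with probability at least $1-C\ell(t_1)$, the process $v$ solves the integral form of $\dot v=\bar\omega(v)$ up to time $t_1$ with an additive error of at most $1/3$. On this event, $v$ minus the error moves toward $v_*$ at a speed bounded below whenever its distance from $v_*$ exceeds $2/3$. Hence $v$ lies in the band $|v-v_*|\leq1$ from time $-K/c_*+C(1+M)$ to time $t_1$.

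{\it Coupling.} Coalescent couplings of related telegraph processes were used in Ref.~\cite{Fontbona2012}. Take two copies that are in the band at a time $t'<t_1$. Run them independently until one leaves the band or $|v-\tilde v|\leq C_1\ell(t)$, where $C_1$ is a large constant. Suppose, say, that $v>\tilde v$. Before this stopping time, $Z-\tilde Z$ is comparable to $v-\tilde v$, and by Eq.~(\ref{eq:Z}) its drift is at most $-c(Z-\tilde Z)$. Thus the stopped process $e^{ct}(Z-\tilde Z)$ is a positive supermartingale. The probability of not stopping by time $t''\leq t_1$ is at most
\[
Ce^{-c(t''-t')}/\ell(t'').
\]
For given $t''$, this is less than $1/2$ if $t'$ is sufficiently negative.

Suppose that the copies are in the band and within $C_1\ell(t)$ of each other at a time $t\leq t_1-1$. Measure time and position in units of $\ell(t)$. Over the next $C_2$ units of time, all rates are bounded above and below by positive constants. Consider the paths that end on the left branch after exactly one transition (from the right branch) or exactly two (from the left branch). They give the final position a density bounded below on the middle half of the reachable interval. For $C_2$ large compared with $C_1$, these middle halves overlap in an interval of length at least one. The copies can therefore be made to coincide with a fixed probability $c_0>0$. Since $t_1$ is very negative, this attempt takes less than one unit of the original time.

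For any $m$, we can choose $m$ disjoint intervals before $t_1$, successively further in the past, each long enough for these two steps. In each interval, the conditional probability that the copies coalesce or one of them leaves the band is at least $c_0/2$. For all sufficiently early starting times, equal or not, the two laws at $t=0$ are therefore within
\[
C\ell(t_1)+(1-c_0/2)^m
\]
in total variation. This bound is arbitrarily small, which proves the convergence. The limiting law of the phase is a mixture of laws with almost everywhere positive densities.

Finally, the initial values $A_0=\delta^{1+q}$ and $B_0=\delta^{1+p}$ correspond to $u_i=\ln c_{ii}+(\rho-1)\ln(1/\delta)$. For every matrix $(c_{ij})$, they give a fixed $v$ and $K\to\infty$ as $\delta\to0$. Hence the limit depends only on $p$ and $q$.
\end{proof}

\section{\label{sec:D}Nonuniformity of the phase}

\begin{proof}[Proof of Theorem~\ref{thm:law}(c)]
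We show that $\nu_{p,q}([1/3,2/3])<1/3$ for large $p$. All estimates are uniform in $q\in Q$. We may take $c_{ll}=1/p$, $c_{rl}=-1$, $c_{rr}=1$ and $c_{lr}=-q$. Then $\kappa_i$, $|\omega_i|$ and $c_*$ stay bounded away from zero and infinity as $p\to\infty$. The confinement estimate of Appendix~\ref{sec:C} is thus uniform in $p$. Since $v$ has bounded speed, the limiting state at $t=0$ is tight uniformly in $p$.

Start the recursion at $t=0$ if the process is on the left branch, and at the next transition otherwise. Put
\[
L=\ln p,\qquad J_n=(\rho-1)\ln A_n+L,\qquad R_n=B_n/A_n^p,\qquad \xi_n=E_nR_n^q .
\]
By Eq.~(\ref{eq:AB}), $J_0=-u_l-qu_r$ and $\ln R_0$ are tight. Equation~(\ref{eq:rec}) gives $E_n'\leq R_{n+1}\leq R_n+E_n'$ and
\begin{equation}
J_{n+1}=J_n+(\rho-1)\ln\big(1+\xi_ne^{J_n}/p\big),\qquad \Theta=\lim_n\rho^{-n}J_n .
\label{eq:J}
\end{equation}

For $n\geq1$, the increment of $J_n$ is at least $c\min(1,E_n(E'_{n-1})^qe^{J_0})$. By the law of large numbers and the Borel-Cantelli lemma, there is an event of probability at least $0.99$ on which $|J_0|\leq C$, $J_n\geq cn-C$ and $|\ln\xi_n|\leq C\ln(n+2)$ for all $n$. The constants are independent of $p$. On this event, $|\ln\xi_n|\leq C\ln(2+|J_n|)$.

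For $z>0$, we have $c\min(z,p)\leq(\rho-1)\ln(1+z/p)\leq qz$. Equation~(\ref{eq:J}) then yields the following, where $C_0$ is a large constant:
\begin{enumerate}
\item[(i)] If $J_n\leq X$ and $X\geq C_0$, then $J_{n+1}\leq X^Ce^X$.
\item[(ii)] If $C_0\leq J_n\leq L$, then $\ln J_{n+1}=J_n+O(\ln J_n)$.
\item[(iii)] If $L\leq J_n\leq L^2$, then $\ln J_{n+1}=L+O(\ln L)$.
\item[(iv)] If $J_n\geq L^2$, then $J_{n+1}=\rho[J_n+O(L+\ln J_n)]$, and hence $\Theta=\rho^{-n}J_n[1+o(1)]$.
\end{enumerate}
Let $J_*$ be the first term that exceeds $\sqrt L$. By (i), $\ln J_*\leq2\sqrt L$. Since $\ln\rho=L+O(1)$, cases (ii)--(iv) give
\begin{equation}
\log_\rho\Theta\equiv\min(J_*/L,1)+o(1)\pmod 1 .
\label{eq:tower}
\end{equation}

Let $k$ be the first index with $J_k>\frac14\ln L$. By (i), $J_k\leq L^{1/4+o(1)}$, and by (ii), $J_{k+1}\geq L^{1/4-o(1)}$. If $J_{k+1}\leq\sqrt L$, then $J_*=J_{k+2}>L$, and the phase in Eq.~(\ref{eq:tower}) is $o(1)$ modulo one. A phase in $[1/3,2/3]$ therefore requires
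\[
\tfrac13-o(1)\leq J_{k+1}/L\leq\tfrac23+o(1).
\]
On the other hand, $\xi_ke^{J_k}/p\to0$, so Eq.~(\ref{eq:J}) gives
\[
J_{k+1}=[1+o(1)]\,qR_k^qe^{J_k}E_k+o(L).
\]
The variable $E_k$ is standard exponential and independent of $(R_k,J_k)$. Any multiple of such a variable falls in $[1/3,2/3]$ with probability at most $\sup_{s>0}(e^{-s/3}-e^{-2s/3})=1/4$. Thus
\[
\nu_{p,q}([1/3,2/3])\leq\tfrac14+0.01+o(1)<\tfrac13
\]
for large $p$.
\end{proof}

\end{document}
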